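# On superexponential convergence of Markov diffusions in the plane and in higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a single time-homogeneous non-degenerate diffusion can approach its invariant law. On the line, and for every reversible process, the rate is at best exponential. We show that already in the plane the drift of any Langevin equation with a unit diffusion coefficient can be altered outside an arbitrarily large ball so that the solution converges in total variation faster than every exponential, uniformly in the initial value. If the diffusion coefficient may be altered there too, then the invariant density, heavy-tailed or not, is kept exactly. For some light-tailed densities one cannot keep both the density and the unit coefficient.

## 1. Introduction

In Markov Chain Monte Carlo one is given a density $\pi$ and looks for a Markov process that converges to it quickly. For a polynomially decaying density on the half-line, Manita and Veretennikov [15] compare a construction with a polynomial rate and one with a non-uniform exponential rate. They ask whether anything faster is possible, at least in theory, and propose a random time change that makes the exponential rate uniform in the initial value.

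Is this the end of the scale? Any one exponential rate can be reached by multiplying the generator by a constant. So the meaningful question is whether one fixed process can beat all exponential rates at once, and whether this can be achieved, in the spirit of [15], by acting only in the tails. We prove that it can if and only if the dimension is at least two, and that the noise may remain a standard Wiener process.

The question is related to the optimization of spectral gaps [5, 6, 9, 14], to inverse spectral problems [3, 4] and to superexponential dissipation [20]. We know of no published example of a non-degenerate diffusion with such convergence.

Section 2 recalls two known ways to accelerate a diffusion. The results are stated in Section 3 and proved in Sections 4 and 5. The construction removes the eigenvalues of the generator, finitely many at a time, by finite Markov chains placed farther and farther away.

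## 2. Quick review: two standard accelerations

Both start from the Langevin equation
$$dY_t=dW_t+\tfrac12\nabla\ln\pi(Y_t)\,dt. \tag{1}$$

### 2.1. Recipe 1: a random time change

In [15] the generator of (1), reflected at zero, is multiplied by $f^2(x)=1+\int_0^x dy/\pi(y)$. The new process returns from infinity in a bounded mean time.

One correction is needed there. The invariant density of this process is proportional to $\pi/f^2$. The function $\pi$ does solve the stationary Kolmogorov equation for $x>0$, but the flux $\frac12(f^2\pi)'-\frac12f^2\pi'$ equals $\frac12$, whereas reflection requires it to vanish. Adding $1/(2\pi(x))$ to the drift restores the invariance of $\pi$ and keeps the bounded return time.

Uniform exponential bounds for time-changed processes on $\mathbb R^d$ are proved in [2, 7, 16], and the diffusion matrix is optimized in [6]. The Langevin-type diffusions of the form $\pi^{-1}\operatorname{div}(\pi a\nabla\cdot)$, with symmetric $a$, used in these papers are reversible. By Theorem 2 below, they cannot converge faster than exponentially.

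### 2.2. Recipe 2: a non-reversible drift

Adding $J/\pi$ with $\operatorname{div}J=0$ to the drift in (1) does not decrease the spectral gap [9]. The best linear choice for a Gaussian density is found in [14]. For suitable flows on compact manifolds, relaxation becomes arbitrarily fast as the amplitude grows [5]. These results concern families of processes, each with a finite gap.

The closest result on faster decay is due to Rowan [20], who constructs particular superexponentially decaying solutions of advection–diffusion equations on a torus. His velocity fields depend on time. Here the coefficients must be independent of time, and the bound must hold for all initial data.

## 3. The setting & main results

Consider on $\mathbb R^d$ the equation
$$dX_t=\sigma(X_t)\,dW_t+b(X_t)\,dt,\qquad X_0=x, \tag{2}$$
with $C^\infty$ coefficients and an everywhere invertible matrix $\sigma$. It has a pathwise unique strong solution up to explosion. Let $\mu_t^x$ be the law of $X_t$.

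We say that $X$ *converges superexponentially* to a probability measure $\mu$, or to its density, if it does not explode and for **every** $\lambda>0$ there is $C_\lambda$ such that
$$\sup_x\|\mu_t^x-\mu\|_{TV}\le C_\lambda e^{-\lambda t},\qquad t\ge0. \tag{3}$$

**Theorem 1.** *Let $d\ge2$, let $\pi$ be a smooth strictly positive probability density on $\mathbb R^d$, and let $\rho>0$.*

*(a) There is an equation (2) with $\sigma\equiv I$ which coincides with (1) for $|x|\le\rho$ and whose solution converges superexponentially to a smooth positive density $\tilde\pi$. Moreover, $\tilde\pi=\pi$ for $|x|\le\rho$.*

*(b) There is an equation (2) which coincides with (1) for $|x|\le\rho$ and whose solution converges superexponentially to $\pi$ itself.*

The next result shows that the dimension cannot be lowered, and that (a) and (b) cannot in general be merged.

**Theorem 2.** *A solution of (2) cannot converge superexponentially to $\pi$*

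*(a) if it is reversible, in particular if $d=1$;*

*(b) if $\sigma\equiv I$ and $\pi(x)$ is proportional to $\exp(-|x|^4)$.*

By interpolation, (3) implies that the semigroup also decays faster than any exponential on the mean-zero part of $L^2(\mu)$. So the generators in Theorem 1 have spectrum $\{0\}$, even when the ball, where nothing has been changed, contains several deep wells of $-\ln\pi$.

## 4. Proof of Theorem 1

The proof has nine steps. The critical case is the plane, where channels cannot cross and thin tubes are not negligible. For this reason each auxiliary chain will have a planar graph and will touch the rest of the process at one vertex only.

The idea of realizing a graph as a limit of elliptic operators goes back to Colin de Verdière [4]. Step 4 is a form of pole placement by interpolation, cf. [23], under the additional constraint that all jump rates be positive.

**Step 1. Models on the sphere.**

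Let $S=\mathbb R^d\cup\{o\}$ be the round sphere, with $o$ the point at infinity. A *model* $\mathcal M=(V,a,m)$ consists of the following objects.

- A bounded measurable real matrix field $a$ on $S$, not necessarily symmetric, with $\langle a\eta,\eta\rangle\ge\theta|\eta|^2$ for some $\theta>0$.
- A bounded probability density $m\ge0$ on $S$.
- A space $V$. Either $V=H^1(S)$, or the model is *shorted* on finitely many disjoint closed smooth domains. In the latter case $V$ consists of the $H^1$ functions that are constant on each of these domains, and $a$ is smooth up to the boundary outside them.

The *dual* model has $a^T$ in place of $a$. A model is *smooth* if $V=H^1(S)$, both $a$ and $m$ are smooth, and $m>0$. It then defines a diffusion on $S$ with generator $L=m^{-1}\operatorname{div}(a\nabla\cdot)$, semigroup $P_t$ and invariant density $m$.

For $z\in\mathbb C$ the bilinear form
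$$T(z)(u,v)=\int\langle a\nabla u,\nabla v\rangle+z\int muv \tag{4}$$
defines a Fredholm operator $V\to V^*$ of index zero. In Euclidean coordinates (4) keeps its form, with $a$ and $m$ multiplied by scalar factors.

Eigenvalues and eigenfunctions are defined by $T(z)u=0$. The eigenvalues are isolated, and $0$ is algebraically simple. Testing with $\bar u$ shows that they lie in a sector
$$|\operatorname{Im}z|\le-C\operatorname{Re}z, \tag{5}$$
where $C$ depends only on $\theta$ and on a bound for $a-a^T$. So each half-plane $\Pi_s=\{\operatorname{Re}z\ge-s\}$ contains finitely many of them.

Define the resolvent $R$ by $T(1)(Rf,v)=\int mfv$ for all $v\in V$. Testing with $(Rf-\sup f)_+$ shows that $R$ is a positive contraction of $L^\infty$. Below, $\|\cdot\|$ is the norm of this space or of operators on it.

The functions $Rf$, $\|f\|\le1$, are uniformly Hölder if $V=H^1(S)$ [8, Theorem 8.24]. They are uniformly Lipschitz if the model is smooth or shorted, by the $W^{2,q}$ estimates [8, Chapter 9]. Eigenfunctions are continuous by the same regularity theory. Thus $R$ is compact, and its nonzero eigenvalues are the numbers $1/(1-z)$.

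Call a model *marked with exponent $\lambda>0$* if the following hold:

- its only eigenvalues in $\Pi_\lambda$ are $0$ and $-\lambda$, and $-\lambda$ is algebraically simple;
- the corresponding eigenfunctions $u$ of the model and $v$ of its dual, normalized by $\int muv=1$, satisfy $u(o)v(o)<0$.

This sign, which is impossible for a reversible process, will allow the construction to be repeated.

**Step 2. Four passages to the limit.**

Write $\mathcal M_k\to\mathcal M$ if $m_k\to m$ in $L^1$, the sector (5) is common to all the models, and the resolvents of the models and of their duals converge in norm. By perturbation theory [12], if $\mathcal M$ is marked, then so is $\mathcal M_k$ for large $k$, and the exponents converge. The perturbed simple eigenvalue stays real because the spectrum is symmetric under conjugation.

**Lemma 1.** *We have $\mathcal M_k\to\mathcal M$ in each of the following cases.*

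*(i) No model is shorted, and $a_k\to a$, $m_k\to m$ boundedly a.e., with a common $\theta$.*

*(ii) $\mathcal M$ is smooth, and $\mathcal M_k$ is $\mathcal M$ shorted on a ball with centre $o$ and radius tending to zero.*

*(iii) $\mathcal M$ is shorted, and $\mathcal M_k$ is the unshorted model obtained by adding $kI$ to $a$ on the shorted domains.*

*(iv) Let $(H^1,a,m)$ be smooth, let $h\in C_c^\infty(\mathbb R^d)$, and let $\eta\perp\nu$ be unit vectors. All the models have density $m$. In Euclidean coordinates, $\mathcal M$ has the matrix $a+h^2\eta\eta^T$, and $\mathcal M_k$ has the matrix*
$$a_k=a+h\sqrt{2\langle a\nu,\nu\rangle}\,\cos(k\langle\nu,x\rangle)\,(\eta\nu^T-\nu\eta^T).$$
*In case (iv) the operators $P_t$ also converge in norm for each $t>0$.*

Case (iv) is Taylor's enhancement of diffusion by a shear flow, a special case of the formula for layered media [11].

**Proof of Lemma 1.** The sector is common in all four cases, and the dual sequences are of the same type. By weak* compactness of the unit ball, it suffices to prove the following: if $f_k$ are real, $\|f_k\|\le1$ and $f_k\to f$ weak*, then $u_k=R_kf_k$ tends uniformly to $u=Rf$.

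We have $|u_k|\le1$, and the energies $\int\langle a_k\nabla u_k,\nabla u_k\rangle$ are bounded. So along subsequences $u_k$ converges weakly in $H^1$ and strongly in $L^2$. We first check that the limit is $u$.

In case (i) this is immediate. In case (iii) the energy bound forces the limit into $V$, and we test with $v\in V$.

In case (ii), for Lipschitz $v$, test with $v^{(k)}=v(o)+\psi_k\,(v-v(o))$. Here $\psi_k$ is a standard cut-off which vanishes on the shorted ball and equals $1$ outside the ball of twice the radius. The functions $v^{(k)}$ are uniformly Lipschitz and tend to $v$ uniformly and in $H^1$.

In case (iv), for smooth $v$, test with
$$v_k=v-k^{-1}\sin(k\langle\nu,x\rangle)\,h\sqrt{2/\langle a\nu,\nu\rangle}\;\partial_\eta v.$$
A direct computation gives $a_k^T\nabla v_k=(a+h^2\eta\eta^T)^T\nabla v+E_k+O(1/k)$. Here $E_k$ is a sum of fixed smooth compactly supported fields orthogonal to $\nu$, multiplied by $\cos(k\langle\nu,x\rangle)$ or $\cos(2k\langle\nu,x\rangle)$. Hence $\operatorname{div}E_k\to0$ weakly in $L^2$, so $\int\langle\nabla u_k,E_k\rangle\to0$, and the limit is again $u$.

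In cases (i) and (iv) the convergence is uniform by the Hölder estimate. In the other two cases we use De Giorgi's truncation. Put $w=u_k-u^{(k)}$ in case (ii) and $w=u_k-u$ in case (iii). Then $w\to0$ in $L^2$ and
$$\Big|\int\langle a_k\nabla w,\nabla v\rangle\Big|\le C\int(|v|+|\nabla v|),\qquad v\in V_k.$$
Fix $\ell>0$. For $s\ge\ell$ take $v=(w-s)_+$ and $y(s)=\int v$, so that $|y'(s)|$ is the volume of $\{w>s\}$. This volume is small for large $k$, and the Sobolev inequality gives $y\le C|y'|^{1/d}\|\nabla v\|_1$. Therefore
$$\theta\|\nabla v\|_1^2\le\theta|y'|\,\|\nabla v\|_2^2\le C|y'|\,\|\nabla v\|_1,\qquad\text{so that}\quad y\le C|y'|^{1+1/d}.$$
Integration yields $\sup w\le\ell+Cy(\ell)^{1/(d+1)}$, and the right side tends to $\ell$. The same holds for $-w$, and $\ell$ is arbitrary.

Finally, in case (iv) the resolvents converge in the operator norm of $L^2(m)$, by duality and interpolation. The forms are uniformly sectorial, so the same is true of $P_t$. Nash's Hölder estimate for parabolic equations [19] upgrades this to convergence in the norm $\|\cdot\|$. $\square$

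**Step 3. Making the slow modes visible from infinity.**

The next lemma is a genericity statement in the spirit of [21].

**Lemma 2.** *Let $\mathcal M$ be smooth, let $O$ be an open ball around $o$, and let $s>0$. After an arbitrarily small (in the uniform norm) smooth change of the coefficients inside $O$, no eigenfunction of the model or of its dual with eigenvalue in $\Pi_s$ vanishes at $o$.*

**Proof of Lemma 2.** We use unique continuation [1]: an eigenfunction of a smooth model cannot vanish on an open set.

Let $\mathcal X$ be the space of real $\psi\in C_c^\infty(O)$ with $\int\psi=0$. Among the densities $m+\psi$ with $\psi\in\mathcal X$ and $\|\psi\|<\delta$, choose one that minimizes the largest dimension $n$ of an eigenspace in $\Pi_s$. Call it $m$ again. We claim that $n=1$.

Suppose that $n\ge2$, and fix $\psi\in\mathcal X$. By minimality, there are $t\to0$, $t\ne0$, and eigenvalues $z_t\to z_0\in\Pi_s$ for the densities $m+t\psi$ whose eigenspaces have dimension at least $n$. Then $\dim\ker T(z_0)=n$, and so $z_0\ne0$. Let $\mathbf u=(u_i)$ and $\mathbf v=(v_j)$ be bases of this kernel and of the dual kernel.

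Taking a Schur complement reduces the problem near $(z_0,0)$ to a holomorphic $n\times n$ matrix $F(z,t)$ such that
$$F(z_t,t)=0,\qquad \partial_tF(z_0,0)=z_0\int\psi\,\mathbf u\mathbf v^T,\qquad F(z,0)=(z-z_0)^k(F_*+o(1)).$$
Here $F_*\ne0$ depends on $z_0$ but not on $\psi$. Dividing the first equality by $t$ gives $\int\psi\,\mathbf u\mathbf v^T\in\mathbb CF_*$.

There are finitely many possible $z_0$, and $\mathcal X$ is not a finite union of proper subspaces. So one $z_0$ serves for all $\psi$. Consequently all differences of values of $\mathbf u\mathbf v^T$ on $O$ lie in $\mathbb CF_*$, and these values span a space of dimension at most two.

On the other hand, the set where $\mathbf u$ or $\mathbf v$ lies in a given complex line is nowhere dense, by unique continuation. Hence there are three points of $O$ at which the values of $\mathbf u$ are pairwise independent, and so are the values of $\mathbf v$. The three matrices $\mathbf u\mathbf v^T$ are then linearly independent, because a combination of two of them with nonzero coefficients has rank two. This contradiction proves that $n=1$.

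Up to scalar factors there are now finitely many eigenfunctions to consider. None of them vanishes at some point $o'$ arbitrarily close to $o$. It remains to move $o'$ to $o$ by a diffeomorphism which is $C^1$-close to the identity and supported in $O$. $\square$

**Step 4. Removing eigenvalues by a finite chain.**

Take a smooth model and short it on a closed ball $A$ with centre $o$. Let $e(u)=u_0$ be the value of $u\in V$ on $A$, and put
$$G(z)=e\big(T(z)^{-1}e\big).$$
At an algebraically simple eigenvalue the residue of $G$ is $u_0v_0$, for eigenfunctions normalized by $\int muv=1$. In particular, the residue at $0$ is $1$.

Since $m(A)=\int_Am>0$, the function $G$ is a matrix element of the resolvent of a sectorial operator on the space of $L^2(m)$ functions constant on $A$. Hence $zG(z)$ is bounded for large $|z|$ in every half-plane $\Pi_s$.

We replace $A$ by states $0,1,\dots,N$. They carry masses $m_j>0$ with sum $m(A)$, and flows $w_{ij}\ge0$ which are *balanced*: $\sum_jw_{ij}=\sum_jw_{ji}$. The unknowns are $u\in V$ and numbers $u_1,\dots,u_N$. The form (4) is replaced by
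$$\int_{S\setminus A}\big(\langle a\nabla u,\nabla v\rangle+zmuv\big)+\sum_{i,j}w_{ij}(u_i-u_j)v_i+z\sum_jm_ju_jv_j. \tag{6}$$
Being marked is defined for (6) as before, with $u(o)v(o)=u_0v_0$.

**Lemma 3.** *Let $0<\beta<M$. Assume that*

- *no eigenfunction of the shorted model or of its dual with eigenvalue in $\Pi_{M+3}$ vanishes on $A$;*
- *$0$ is the only eigenvalue in $\Pi_\beta$, and $G(-\beta)<0$.*

*Then for every small $c>0$ there are masses and balanced flows for which (6) is marked with an exponent greater than $M$. The only nonzero flows are $w_{01}=c$ and $w_{j,j+1}$, $w_{j1}$, $w_{j0}$ with $j\ge1$. Moreover, $w_{j0}\ge\beta m_j/3$ for $j\ge1$.*

**Proof of Lemma 3.** *One auxiliary state.* Put $m_0=m(A)-c/\beta$. Let $T_c$ and $G_c$ be $T$ and $G$ with the mass of $A$ reduced to $m_0$. This change does not affect eigenfunctions vanishing on $A$, so there are still none in $\Pi_{M+3}$. Set
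$$g=zG_c=\frac{zG}{1-czG/\beta},\qquad \Phi_0=z+\beta+cg.$$
The function $\Phi_0$ describes the spectrum when a single state with exit rate $\beta$ is attached.

Choose $\beta'\in(\beta,M)$ such that $0$ is the only eigenvalue of $T$ in $\Pi_{\beta'}$. The function $zG$ is bounded there. So for small $c$ the form $T_c$ has no nonzero eigenvalue in $\Pi_{\beta'}$, and by Rouché's theorem $\Phi_0$ has exactly one zero there. This zero is real and equals
$$-\beta+c\beta G(-\beta)+O(c^2)<-\beta.$$
Fix $c$. Then fix $\gamma\in(\beta,\beta')$ such that $\Phi_0$ has no zero in $\Pi_\gamma$, and put $\kappa=\gamma-\beta>0$.

*Moving the zeros.* Let $Z$ be the finite list of zeros of $\Phi_0$ in $\Pi_{M+3}$, with multiplicities. Let $Y$ be the set of nonzero eigenvalues of $T_c$ there.

Every $y\in Y$ is a pole of $g$. Indeed, $e$ is not in the range of $T_c(y)$, because the dual eigenfunction does not vanish on $A$. So $T_c(z)^{-1}e$ has a pole at $y$. Its leading coefficient is an eigenfunction, which does not vanish on $A$ either.

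Pick $\lambda_*\in(M,M+1)$ with $-\lambda_*\notin Y\cup Z$ and $g(-\lambda_*)\ne0$. Introduce the variable
$$\xi=\xi(z)=\vartheta\,\frac{\ell-\gamma}{z+\ell}.$$
For $\ell>M+3$ large and $\vartheta<1$ close to $1$, we have $|\xi|>1$ on $Y\cup Z\cup\{-\lambda_*\}$, while $|\xi|\le\vartheta=\xi(-\gamma)$ on $\Pi_\gamma$. Put
$$\omega=\xi^2(\xi-\xi(0))^2(\xi-\vartheta),\qquad U_0=\frac{1-\xi/\xi(-\lambda_*)}{\prod_{y\in Z}(1-\xi/\xi(y))}.$$

Near the closed unit disc we can write $\ln U_0=\tau+\omega h$, where $\tau$ is a polynomial and $h$ is holomorphic. Let $h_n$ be a Taylor polynomial of $h$, and put $U=U_0\exp(-\tau-\omega h_n)$, as in Weierstrass's primary factors. Then $U$ has the same zeros and poles as $U_0$. Given $\delta>0$, for large $n$,
$$|U-1|\le\delta|\omega|\quad\text{when }|\xi|\le1.$$

Next let $Q=\omega\,\xi^kQ_k(\xi)$. Here $Q_k$ is the Hermite interpolation polynomial defined by two requirements:

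- $U-1-Q$ vanishes at each point of $Y$ to the order of the pole of $g$;
- $1+Q=-\frac{d}{dz}(\Phi_0U)$ at $z=-\lambda_*$.

The degree of $Q_k$ is bounded, and all the nodes lie in $|\xi|>1$. So $Q_k\to0$ as $k\to\infty$, and for large $k$ we have $|Q|\le\delta|\omega|$ when $|\xi|\le1$. All these functions are real on the real axis.

The function
$$H=\Phi_0(U-1)-cgQ=(z+\beta)(U-1)+cg\,(U-1-Q)$$
is holomorphic on $\Pi_{M+3}$. The first expression shows this at $Z$, and the second at $Y$. Hence
$$p=-\frac{H}{z+\gamma},\qquad q=\frac{H-zQ}{z+\gamma}$$
are holomorphic on $\Pi_{M+3}$, tend to $0$ at infinity, and vanish to second order at $0$. With $C$ independent of $\delta$,
$$|p|+|q|\le C\delta(1+|z|)^{-2}\quad\text{on }\Pi_\gamma. \tag{7}$$

Define
$$F_1=z+\beta-(z+\gamma)p,\qquad F_0=\beta+(z+\gamma)q,\qquad \Phi=F_1+c(F_1-F_0)G_c. \tag{8}$$
Then $F_1-F_0=z(1+Q)$ and $\Phi=\Phi_0U$. So the only zero of $\Phi$ in $\Pi_{M+3}$ is the simple zero $-\lambda_*$. At this point $F_1=-cg(1+Q)$, and therefore
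$$\operatorname{Res}_{-\lambda_*}\frac{G_cF_1}{\Phi}=-c\lambda_*G_c(-\lambda_*)^2<0. \tag{9}$$

*Passing to polynomials.* For large $\Lambda$ put $\zeta=\Lambda/(z+\Lambda)$ and $r=1-\gamma/\Lambda$. Expand
$$\zeta\,p\big((\Lambda-\gamma)(1-\zeta)\big)=\sum_{j\ge1}p_j\zeta^j, \tag{10}$$
and define $q_j$ in the same way. For $|\zeta|\le1/r$ the argument of $p$ fills a disc of radius $\Lambda$ inside $\Pi_\gamma$. The integral of $(1+|z|)^{-2}$ over any circle is bounded by an absolute constant. So (7) and Cauchy's formula show that, with $\delta$ fixed small enough independently of $\Lambda$,
$$|p_j|,\,|q_j|<\tfrac12\min(\beta,\kappa)\,r^{j-1}/\Lambda. \tag{11}$$

For large $\Lambda$ the series (10) converges on a disc larger than $|\zeta|\le\Lambda/(\Lambda-M-2)$, and hence uniformly for $z\in\Pi_{M+2}$. As $\Lambda\to\infty$, its sum tends to $p(z)$ uniformly on $\Pi_{M+2}$. Indeed, the argument $(\Lambda-\gamma)z/(z+\Lambda)$ tends to $z$ locally uniformly, and it is large when $|z|$ and $\Lambda$ are both large.

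Truncate the two series far out, so that $p_j=q_j=0$ for $j\ge N$. Adjust their first two coefficients slightly to restore the double zero at $z=0$. This preserves (11). From now on $p,q$ denote these polynomials in $\zeta$, and $F_0,F_1,\Phi$ are given by (8).

Let $\Delta$ be the monic polynomial whose zeros are the poles of $g$ in $\Pi_{M+3}$, with multiplicities. Before the approximation, the holomorphic function $\Delta\Phi/(z+\ell)^{1+\deg\Delta}$ had one simple zero and tended to $1$ at infinity. The approximation changes it by an arbitrarily small amount, uniformly on $\Pi_{M+2}$. So in $\Pi_{M+2}$ the new $\Phi$ has a single zero $-\lambda'$, which is simple, real and close to $-\lambda_*$. It still has poles at $Y\cap\Pi_{M+2}$, so $F_1\ne F_0$ there. The residue (9), now taken at $-\lambda'$, is still negative.

*The chain.* Put
$$\alpha_j=\kappa r^{j-1}/\Lambda+p_j,\qquad \beta_j=\beta r^{j-1}/\Lambda+q_j,\qquad s_j=\sum_{i\ge j}(\alpha_i+\beta_i).$$
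By (11) these numbers are positive and $s_j\le\frac32r^{j-1}$. Also $s_1=1$ and $s_N=r^{N-1}$. From a state $j\in\{1,\dots,N\}$ let the chain jump

- to $j+1$ at rate $\Lambda s_{j+1}/s_j$, if $j<N$;
- to $1$ at rate $\Lambda\alpha_j/s_j$, if $j>1$;
- to $0$ at rate $\Lambda\beta_j/s_j\ge\beta/3$.

The eigenvalue equations at the states $1,\dots,N$ are
$$s_ju_j=\zeta\,(s_{j+1}u_{j+1}+\alpha_ju_1+\beta_ju_0)\quad(j<N),\qquad (z+\gamma)u_N=\kappa u_1+\beta u_0.$$
The first $N-1$ of them determine $u_2,\dots,u_N$ from $u_0$ and $u_1$. Iterating them and using $(z+\gamma)\sum_{j<N}r^{j-1}\zeta^j/\Lambda=1-(r\zeta)^{N-1}$, we find that the last one becomes
$$F_1u_1=F_0u_0. \tag{12}$$

In particular, the passage time from $1$ to $0$ has Laplace transform $F_0/F_1=\beta/(z+\beta)+O(z^2)$, so its mean is $1/\beta$. For $j\ge1$, let $m_j$ be $c$ times the mean time spent at $j$ during this passage, and let $w_{jk}$ be $m_j$ times the rate from $j$ to $k$. Together with $w_{01}=c$ these flows are balanced, and $\sum_{j\ge0}m_j=m(A)$.

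*The spectrum.* Take a solution of the eigenvalue problem for (6) with $z\in\Pi_{M+2}\setminus\{0\}$, and put $y=c(u_0-u_1)$. By (12),
$$T_c(z)u=-ye,\qquad F_1y=c(F_1-F_0)u_0.$$
If $z\in Y$, the first equation forces $y=0$. The second then gives $u_0=0$, so the solution is zero. If $z\notin Y$, the solution is determined by $y$, and the equations reduce to $\Phi y=0$. Thus $-\lambda'$ is the only nonzero eigenvalue in $\Pi_{M+2}$, and its eigenspace is one-dimensional.

Near $-\lambda'$ we have $F_1\ne0$, so $u_1,\dots,u_N$ can be eliminated. This leaves the operator $T_c+\phi\,e\otimes e$ with $\phi=c(F_1-F_0)/F_1$. Its inverse has a simple pole, because $1+\phi G_c=\Phi/F_1$ has a simple zero. Hence the eigenvalue is algebraically simple. Finally, $u_0v_0$ is the residue of $G_c/(1+\phi G_c)=G_cF_1/\Phi$, which is negative. $\square$

**Step 5. Replacing the chain by a diffusion.**

For a smooth model let $\Sigma=(a+a^T)/m$, computed in Euclidean coordinates. This is the matrix $\sigma\sigma^T$ of its diffusion.

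Fix a smooth function $\chi:\mathbb R\to[0,1]$ which equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, and for which $\sqrt{1-\chi^2}$ is smooth too. Put $\chi_\rho(x)=\chi(|x|-\rho)$. Call the model *flat up to $\rho$* if
$$\Sigma=I+\chi_\rho^2K$$
for a smooth positive definite matrix field $K$ on $\mathbb R^d$. This property survives any smooth change in $\{|x|>\rho+2\}\cup\{o\}$ that keeps $\Sigma>I$. On the sphere the last inequality reads $a+a^T>\varkappa\,mI$, with a fixed continuous function $\varkappa\ge0$.

**Lemma 4.** *Let $\mathcal M$ be smooth and flat up to $\rho$, and let $M>0$. There is a smooth model $\mathcal M'$ which equals $\mathcal M$ for $|x|\le\rho+1$, is flat up to $\rho$, and is marked with an exponent greater than $M$. If $\mathcal M$ is marked with exponent $\lambda$, then in addition $\|R'-R\|<7/\lambda$.*

**Proof of Lemma 4.** In the marked case we may assume $M>\lambda+1$. Apply Lemma 2 with $s=M+3$ in the cap $O=\{|x|>\rho+2\}\cup\{o\}$. By Lemma 1(i), this changes $R$ and $\lambda$ as little as we wish.

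Now short the model on a small ball $A\subset O$ with centre $o$, and denote the new resolvent by $R_A$. By Lemma 1(ii), both $\|R_A-R\|$ and $\|R_A1_A\|$ tend to zero with the radius.

For small $A$ the first assumption of Lemma 3 holds. Otherwise there would be eigenfunctions $u=(1-z)R_Au$, or dual ones, with $\|u\|=1$ that vanish on shrinking balls. A subsequence would converge uniformly to an eigenfunction vanishing at $o$.

The second assumption holds for small $\beta$, since $G(z)=1/z+O(1)$ near $0$. In the marked case we instead take $\beta$ just below the exponent of the shorted model. Then $G(-\beta)<0$ because the residue there is negative, and $\beta$ is as close to $\lambda$ as we wish. Apply Lemma 3 with $c<m(A)/4$.

*The graph is planar.* Take an open ball $D$ whose closure lies in the interior of $A$ and does not contain $o$. Represent state $0$ by $A_0=A\setminus D$. In a two-dimensional section of $D$, put state $1$ at the centre and states $2,\dots,N$ in order on a concentric circle.

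The edges $j\to j+1$ with $j\ge2$ follow the circle, and all the others follow radii. The two edges between $0$ and $1$ pass through the gap between $N$ and $2$. Opposite edges run side by side. Represent the states $j\ge1$ by small closed balls $A_j$, and put $\Omega=A\setminus\bigcup_{j\ge0}A_j$.

*The flow.* Thicken the edges to disjoint thin tubes. The tube for $i\to j$ runs from the interior of $A_i$ to the interior of $A_j$, crosses their boundaries transversally, and meets no other $A_k$. In it take a smooth compactly supported vector field directed along the tube, with flux $w_{ij}$, whose divergence vanishes except near the two ends.

Since the flows are balanced, the divergence of the sum of these fields has integral zero over each $A_j$. It can therefore be cancelled by fields compactly supported in the connected interiors of the $A_j$. We obtain a smooth divergence-free field $J$ with compact support inside $A$. By the Poincaré lemma with compact supports, there is a smooth antisymmetric matrix field $\Psi$, supported inside $A$, such that
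$$\int\langle\Psi\nabla u,\nabla v\rangle=\int u\,\langle J,\nabla v\rangle.$$

Let $\mathcal M_\varepsilon$ be shorted on $A_0,\dots,A_N$ and unchanged outside $A$. On $A$ put $a=\varepsilon I+\Psi$. Put $m=0$ on $\Omega$, and let $m$ be constant on each $A_j$ with total mass $m_j$.

Eigenfunctions and resolvents of $\mathcal M_\varepsilon$ solve $\varepsilon\Delta u+\langle J,\nabla u\rangle=0$ in $\Omega$, with the boundary values $u_j$. For fixed boundary values $u$ is bounded by $\max|u_j|$. Consider a point of $\Omega$ in the tube $i\to j$ where $J\ne0$. The flow line from it enters the interior of $A_j$ in finite time, and the diffusion with small noise follows that line with probability tending to one. Hence $u\to u_j$ at this point as $\varepsilon\to0$.

For smooth $v$ equal to $v_j$ near each $A_j$, dominated convergence and the balance condition now give
$$\int_A\langle a\nabla u,\nabla v\rangle=\int_\Omega u\,\big(\langle J,\nabla v\rangle-\varepsilon\Delta v\big)\ \longrightarrow\ \sum_{i,j}w_{ij}u_j(v_j-v_i)=\sum_{i,j}w_{ij}(u_i-u_j)v_i.$$
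So, once $\Omega$ is eliminated, $\mathcal M_\varepsilon$ is problem (6) with its $(N+1)\times(N+1)$ matrix changed by $o(1)$. Since all $m_j>0$, this is a bounded perturbation of the generator with norm $o(1)$. Thus for small $\varepsilon$ the model $\mathcal M_\varepsilon$ is marked with an exponent greater than $M$.

*The resolvent.* Let $f$ be real with $\|f\|\le1$, let $f_j$ be its mean on $A_j$, and let $u=R_\varepsilon f$. For $j\ge1$, uniformly in $f$,
$$\sum_kw_{jk}(u_j-u_k)=m_j(f_j-u_j)+o(1).$$
Consider a state where $|u_j-u_0|$ is maximal, and use $w_{j0}\ge\beta m_j/3$. Together with the maximum principle in $\Omega$, this gives $|u-u_0|\le6/\beta+o(1)$ on $A$.

Let $\tilde u$ equal $u$ outside $A$ and $u_0$ on $A$. In the model shorted on $A$ we have $T(1)(\tilde u-R_Af)=ye$, with $|y|\le2m(A)+2c+o(1)\le3m(A)$. Since $m(A)T(1)^{-1}e=R_A1_A$, we obtain
$$\|R_\varepsilon-R\|\le\|R_A-R\|+3\|R_A1_A\|+6/\beta+o(1).$$
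In the marked case our choices make this less than $7/\lambda$. Fix $\varepsilon$.

*Smoothing.* Remove the shorting by Lemma 1(iii). The inequality $a+a^T>\varkappa\,mI$ then holds in $O$ with a uniform margin: on $\Omega$ because $m=0$, and on the $A_j$ because $k$ is large. Finally, mollify $a$ and $m$ near $A$, make $m$ positive, and restore $\int m=1$ by small changes inside $O$. The inequality survives, and Lemma 1(i) completes the proof. $\square$

**Step 6. Restoring the unit diffusion coefficient.**

Let a smooth model be flat up to $\rho$, and let $\rho'>\rho+1$. To make it flat up to $\rho'$ we must subtract $\frac m2\chi_\rho^2(1-\chi_{\rho'}^2)K$ from the symmetric part of $a$.

As in Nash [18], this matrix field is a finite sum $\sum h_i^2\eta_i\eta_i^T$, with constant unit vectors $\eta_i$ and smooth $h_i$ supported in $\{\rho\le|x|\le\rho'+1\}$. Indeed, each positive definite matrix is interior to a cone spanned by $d(d+1)/2$ linearly independent matrices $\eta\eta^T$. This decomposes $mK/2$ locally. We patch the decompositions by a partition of unity made of squares and multiply by the square $\chi_\rho^2(1-\chi_{\rho'}^2)$.

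By Lemma 1(iv), the terms can be replaced one at a time by antisymmetric ones. The result is a smooth model, flat up to $\rho'$, which has the same $m$ and is unchanged for $|x|\le\rho$. Its resolvent, and its operator $P_t$ at a prescribed time, are as close to the old ones as we wish. A marking is preserved, with nearly the same exponent.

**Step 7. Constructing the process.**

Let $\rho_0=\rho$. Define $\mathcal M_0$ by any smooth positive probability density on $S$ that equals $\pi$ for $|x|\le\rho$ in Euclidean coordinates, and by the symmetric $a$ for which
$$\Sigma=I+\chi_\rho^2\,\big(2(1+|x|^2)^2-1\big)I.$$
This model is smooth on $S$, is flat up to $\rho_0$, and gives (1) for $|x|\le\rho$. Put $M_n=2^{n+5}$.

Given $\mathcal M_{n-1}$, flat up to $\rho_{n-1}$, apply Lemma 4 with $M=M_n$. The resulting model is marked with an exponent greater than $M_n$. Its semigroup is compact, so by the spectral radius formula there is $t_n\ge n$ such that
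$$\sup_x\|P_{t_n}(x,\cdot)-m^{(n)}\|_{TV}<\varepsilon_n:=e^{-M_nt_n}, \tag{13}$$
where $m^{(n)}$ is its invariant law.

Since $d\ge2$, the kernel of its resolvent $R$ is bounded away from the diagonal and tends to infinity on the diagonal. So there are a bounded $f_n\ge0$, concentrated near $o$, and a radius $\rho_n>\rho_{n-1}+1$ with the following properties, where $B_n=\{|x|\ge\rho_n\}\cup\{o\}$:
$$\min_{B_n}Rf_n>1,\qquad \max_{|x|\le\rho_{n-1}}Rf_n<e^{-2t_n}\varepsilon_n,\qquad m^{(n)}(B_n)<1/n. \tag{14}$$

By Step 6 we make the model flat up to $\rho_n$, keeping (13), (14) and a marking with an exponent greater than $M_n$. This is $\mathcal M_n$. By Lemma 4 we can also ensure that
$$\|R_{n+1}-R_n\|\le8/M_n,\qquad n\ge1. \tag{15}$$

All the models from $\mathcal M_n$ onwards agree for $|x|\le\rho_n$. So they define a smooth generator $\frac12\Delta+\langle b,\nabla\rangle$ and a smooth positive function $\tilde\pi$ on $\mathbb R^d$. By (14), $\tilde\pi$ is a probability density and $m^{(n)}\to\tilde\pi\,dx$ in total variation.

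Let $X$ be the corresponding solution of (2). Until the hitting time $T_n$ of $B_n$ it has the same law as the diffusion of $\mathcal M_n$. For that diffusion $e^{-t}R_nf_n(X_t)$ is a supermartingale, so (14) gives
$$\mathbb P_x(T_n\le2t_n)\le\varepsilon_n,\qquad |x|\le\rho_{n-1}. \tag{16}$$
Since $t_n\to\infty$ and $\varepsilon_n\to0$, the process does not explode.

**Step 8. Superexponential convergence.**

First we bound the return time from infinity. Choose a smooth $f:S\to[0,1]$ which equals $1$ near $o$ and has support so small that $R_1f\le1/4$. By (15), the functions $u_n=R_nf$ do not exceed $1/2$ and converge uniformly to a continuous function $u$ on $S$.

For large $k$ we have $f=1$ on $B_k$, and so $L_nu_n=u_n-f\le-1/2$ there. Let $\tau_k$ be the hitting time of $\{|x|\le\rho_k\}$. Apply Itô's formula to $u_n$ up to $\tau_k\wedge T_n$, and let $n\to\infty$. This gives
$$\sup_x\mathbb E_x\tau_k\le\delta_k:=2\operatorname{osc}_{B_k}u,\qquad \delta_k\to0.$$
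By Markov's inequality and the Markov property, $\mathbb P_x(\tau_k>t)\le\exp\big(1-t/(e\delta_k)\big)$.

The left side of (13) does not increase with time. So (13) and (16) give $\|\mu_s^x-m^{(n)}\|_{TV}\le3\varepsilon_n$ whenever $|x|\le\rho_{n-1}$ and $t_n\le s\le2t_n$. The strong Markov property at $\tau_{n-1}$ now yields
$$\sup_{x\in\mathbb R^d}\|\mu_{2t_n}^x-m^{(n)}\|_{TV}\le3e^{-M_nt_n}+2\exp\Big(1-\frac{t_n}{e\delta_{n-1}}\Big). \tag{17}$$

The function $D(t)=\frac12\sup_{x,y}\|\mu_t^x-\mu_t^y\|_{TV}$ is non-increasing and submultiplicative. Since $M_n\to\infty$ and $\delta_n\to0$, estimate (17) shows that for every $\lambda$ there is $t_*>0$ with $D(t_*)\le e^{-\lambda t_*}$. Hence $D(t)\le e^{\lambda t_*}e^{-\lambda t}$ for all $t$.

Therefore $\mu_t^x$ converges to an invariant law $\mu$, and (3) holds. By (17), $\mu=\lim m^{(n)}=\tilde\pi\,dx$. Part (a) is proved.

**Step 9. Restoring the density.**

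It suffices to find a smooth diffeomorphism $\Theta$ of $\mathbb R^d$ which is the identity for $|x|\le\rho$ and carries $\tilde\pi$ to $\pi$. By Itô's formula $\Theta(X)$ then solves an equation (2), and total variation distances are unchanged.

First apply the increasing radial map that carries the law of $|x|$ under $\tilde\pi$ to its law under $\pi$. After this the two densities, say $\pi_0$ and $\pi_1$, have equal integrals over each sphere $|x|=r$. These spheres are connected because $d\ge2$.

Following Moser [17], solve $\Delta h=\pi_0-\pi_1$ on each sphere, with $h$ of mean zero. Then follow the tangent field $\nabla h/((1-s)\pi_0+s\pi_1)$ for $0\le s\le1$. The resulting diffeomorphisms of the spheres carry $\pi_0$ to $\pi_1$ and depend smoothly on $r$. Both maps are the identity for $r\le\rho$, so their composition is the required $\Theta$. Theorem 1 is proved. $\square$

## 5. Proof of Theorem 2

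**Step 1. Reversible processes.**

A positive recurrent diffusion on the line is reversible with respect to its normalized speed measure [10]. For a reversible process and a bounded non-constant continuous function $g$, the spectral theorem gives
$$\operatorname{Cov}_\pi\big(g(X_0),g(X_t)\big)=\int_{[0,\infty)}e^{-st}\,\nu(ds)$$
with a nonzero positive measure $\nu$. The right side is bounded below by a positive multiple of some exponential, which contradicts (3).

**Step 2. Light tails.**

For $\pi$ proportional to $\exp(-|x|^4)$, the following super-Poincaré inequality holds for all $r>0$ [22]:
$$\int u^2\pi\le r\int|\nabla u|^2\pi+\exp\big(C(1+r^{-2/3})\big)\Big(\int|u|\,\pi\Big)^2.$$
If $\pi$ is invariant, then $\pi b-\frac12\nabla\pi$ is divergence free. Let $u_t$ evolve by the semigroup killed on leaving a ball, with $\int|u_0|\,\pi\le1$, and put $y=\int u_t^2\pi$. Then $\int|u_t|\,\pi\le1$ and $y'=-\int|\nabla u_t|^2\pi$.

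For large $y$, choose $r$ so that the exponential factor equals $y/2$. This gives $y'\le-cy(\ln y)^{3/2}$. As in Nash's argument [19], it follows that $y(t)\le C(t)$, independently of $u_0$ and of the ball. Letting the ball grow, we see that $P_t$ maps $L^1(\pi)$ boundedly to $L^2(\pi)$. So it is a Hilbert–Schmidt operator for every $t>0$.

If (3) held, the only nonzero eigenvalue of the trace class operator $P_t^2$ would be the simple eigenvalue $1$. By Lidskii's theorem the trace equals the sum of the eigenvalues [13]. Hence the transition density would satisfy
$$\iint p_t(x,y)\,p_t(y,x)\,dx\,dy=1,\qquad t>0.$$
But for small $t$ the standard local lower bound gives $p_t(x,y)\ge ct^{-d/2}$ when $|x|,|y|\le1$ and $|x-y|\le\sqrt t$. So the integral tends to infinity as $t\to0$, a contradiction. $\square$

**Remark 1.** Theorem 1 is an existence result. The proof gives no usable estimate of $C_\lambda$ or of the growth of $b$, and no explicit rate. We do not know whether in the plane the left side of (3) can vanish at a finite time.

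**Remark 2.** The obstruction in Theorem 2(b) comes from light tails, and the argument does not apply to polynomially decaying densities. The density $\tilde\pi$ of Theorem 1(a) is very small on the sets $\Omega$ that separate the states of the chains. We leave open whether one can take $\tilde\pi=\pi$ when $\pi(x)\asymp(1+|x|)^{-k}$.
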